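# Multi-group Attribution and the Limits of Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Narodytska, Reingold, Sharan and Wieder introduced multi-group attribution for KL divergence. They obtained it from boosting, and gave a two-bit example on which MaxEnt fails to provide it. One extra feature repairs that example, so a good choice of features, kernel or regularizer might make boosting unnecessary. We show that it does not.

Let the groups be given by $d$ binary attributes. Suppose that MaxEnt, with any fixed features and any symmetric convex regularizer, always achieves attribution with a small constant error. Then it has $2^{(1-\eta)d}$ features, and approximating its solution takes that many samples, where $\eta\to0$ with the error. Boosting needs $O(\log d)$ samples. The sample bound persists for bounded, clipped weights when the program is tuned to the base distribution. It also holds for calibrated multiaccuracy by least squares or logistic regression. The main step is a theorem on families of Boolean functions that are approximately closed under NAND. Without symmetry, the cost of error $\gamma$ is $\exp(\Theta(1/\gamma))$, up to a factor $\log d$.

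## 1 Introduction

Suppose an analyst has patient records from two years, drawn from distributions $P$ and $R$. She fits importance weights $w$ so that $Q=w\cdot P$ models $R$, and reports $D(Q\|P)$ as the size of the shift. Each record has $d$ yes/no attributes, and she is asked for the shift within each of the $2d$ groups they define. She would like these numbers to describe the data and not just the model.

Multi-group attribution [GNR+22] is a guarantee of this kind. It follows from multicalibrated partitions [GRSW22], which are built by many rounds of boosting. The standard methods instead solve a single convex program. The work of [GNR+22] shows that three of them fail on a distribution over $\{0,1\}^2$ when their features are the groups themselves.

The analyst has an obvious response. She can add the product of the two bits as a feature. More generally, she can add all low-order interactions, or use a kernel. The question of this paper is whether any such repair works: *can a convex program guarantee attribution at a reasonable cost in samples?*

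### 1.1 Attribution

Let $\mathcal C$ be a family of subsets of a finite domain $\mathcal X$, with $\mathcal X\in\mathcal C$. For a group $C$, let
$$\Delta_C=D(R|_C\|P|_C)-D(R|_C\|Q|_C)-D(Q|_C\|P|_C).$$

**Definition 1.1** ([GNR+22]). $Q$ has *$(\alpha,\beta)$ attribution* if $|Q(C)-R(C)|\le\alpha$ and $R(C)|\Delta_C|\le\beta$ for all $C\in\mathcal C$.

The first condition is multiaccuracy and the second is the Pythagorean property. Our main example is the family $\mathcal C_d$, which consists of $\mathcal X$ and the $2d$ sets $\{x:x_i=a\}$.

### 1.2 Convex programs

A *regularizer* is a closed convex function $\Psi:\mathbb R^{\mathcal X}\to[0,\infty]$ with $\Psi(0)=0$. It defines weights $w=e^f$, where $f$ solves
$$\min_f\ \mathbb E_P[e^f]-\mathbb E_R[f]+\Psi(f).\tag{1}$$
A choice of features is encoded by setting $\Psi=\infty$ outside their span. We call $\Psi$ *symmetric* if $\Psi(-f)=\Psi(f)$. It has a *free intercept* if adding a constant to $f$ does not change it. In that case $\mathbb E_P[w]=1$, and (1) minimizes $D(R\|Q)+\Psi(f)$.

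MaxEnt [DPS07], log-linear KLIEP [SSK12] and the Gibbs estimator of [NWJ10] have both properties. This remains true with arbitrary features, and with $\ell_1$, $\ell_2$ or kernel norms as penalties or constraints.

## 2 Overview of our results

Take the groups $\mathcal C_d$, and assume that the true weights $w^*=R/P$ are bounded above and below by constants. Boosting achieves error $\gamma$ from $\mathrm{poly}(1/\gamma)\log d$ samples [GRSW22, GNR+22]. The histogram over all $2^d$ attribute patterns is a convex program with exact attribution, and it needs about $2^d$ samples. We show that symmetric convex programs are essentially no better than the histogram.

### 2.1 Fixed features

Suppose that $\Psi$ is symmetric, has a free intercept, and is chosen before $P$ and $R$. If it always gives attribution, then it interpolates every small function on every error-correcting code, at negligible penalty (Theorem 4.1). So for every $\eta>0$ there is a constant error that requires $2^{(1-\eta)d}$ features and samples.

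### 2.2 Tuned features

That proof chooses $P$ adversarially. We next fix $P$ to be uniform and let the program depend on it. The weights are now bounded, and are clipped to the known range of $w^*$. The sample lower bound is again $2^{(1-\eta)d}$ (Theorem 5.1). The proof covers other losses too, and gives the same bound for calibrated multiaccuracy in supervised learning, with no clipping or boundedness assumption (Corollary 5.5).

The solutions of such a program are closed under Boolean gates up to a small error. This alone gives little at constant error, since a circuit of large depth can have all its outputs corrupted. Theorem 5.4 shows that an approximately closed family has almost the largest possible entropy exponent, wherever the errors are placed.

### 2.3 Summary of our contributions

1. We prove a $2^{(1-\eta)d}$ lower bound at constant error for symmetric programs with fixed features (Section 4).
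2. We prove the same sample bound for features tuned to $P$, and for calibrated multiaccuracy (Section 5).
3. We show that symmetry is needed in item 2. Without it the cost is $\exp(\Theta(1/\gamma))$, up to a factor $\log d$, when $d\ge1/\gamma$ (Section 6).
4. We show that the one-sided guarantee $\Delta_C\gtrsim0$ is cheap. A weighted $\ell_1$ penalty achieves it from polynomially many samples (Appendix A).

Section 7 discusses earlier work and the scope of the lower bounds.

## 3 Notation and Definitions

We write $c$ for the indicator of $C$, $\langle u,v\rangle=\mathbb E_P[uv]$ and $\|u\|_1=\mathbb E_P|u|$. The norm $\|\cdot\|_\infty$ is the usual maximum norm. We call $R$ *$B$-bounded* if $P/B\le R\le BP$. Entropies are in bits, and $H_2$ is the binary entropy function.

**Attribution in linear form.** The first lemma restates an observation of [GNR+22].

**Lemma 3.1.** Let $Q\propto e^fP$, with $|f|\le L$ on the support of $P$. If $|Q(C)-R(C)|\le\alpha$, then $R(C)\Delta_C$ is within $\alpha L$ of $\mathbb E_R[cf]-\mathbb E_Q[cf]$.

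*Proof.* Expanding the divergences gives $\Delta_C=\mathbb E_{R|_C}[f]-\mathbb E_{Q|_C}[f]$. So the two quantities differ by $(Q(C)-R(C))\,\mathbb E_{Q|_C}[f]$. ∎

**Sample complexity.** Fix $P$ and a family of targets $R\le BP$. Let $w_R$ be the weights that the program gives on $R$. The program is *solvable to accuracy $\epsilon$ from $n$ samples* if some algorithm, given $n$ samples from any $R$ in the family, outputs $\hat w$ with $\|\hat w-w_R\|_1\le\epsilon$ with probability at least $1/2$. The algorithm knows $P$ and $\Psi$ and has unlimited time.

**Lemma 3.2.** In this case, at most $2B^n$ of the functions $w_R$ are pairwise more than $2\epsilon$ apart. In particular, they have a $2\epsilon$-net of that size.

*Proof.* For such targets the success events are disjoint. Each has probability at least $B^{-n}/2$ when the samples come from $P$. ∎

**Entropy.** Let $h,h'$ be jointly distributed random sign functions, and let $p_x=\Pr[h(x)\ne h'(x)]$. Since $h$ is determined by $h'$ and the disagreements, every set $V$ satisfies
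$$H(h|_V)\le H(h'|_V)+\sum_{x\in V}H_2(p_x).\tag{2}$$

**Lemma 3.3.** Suppose that disjoint sets $V$, each of size at least $m$, cover a fraction $\rho$ of the domain, and that each has $H(h|_V)\ge|V|/2$. If $h'$ takes at most $M$ values and the average of $p_x$ is at most $p\le1/2$, then $\log_2M\ge m(\rho/2-H_2(p))$.

*Proof.* Sum (2) over the sets and use the concavity of $H_2$. On a domain of size $N$ this gives $\rho N/2\le(N/m)\log_2M+NH_2(p)$. ∎

## 4 No attribution from fixed features

Call $S\subseteq\mathcal X$ *$\tau$-separated* if there is a distribution on $\mathcal C$ under which any two distinct points of $S$ are separated with probability at least $\tau$.

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Let $\Psi$ be symmetric with a free intercept. Suppose that for every $P$ and every 2-bounded $R$, the solutions of (1) have $(\gamma,\gamma)$ attribution. If $S$ is $\tau$-separated and $0<\gamma\le c_0\tau^2$, then every $g:S\to[-1,1]$ has an extension $f$ to $\mathcal X$ with $\Psi(f/50)=O(\gamma)$.

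We use ordinary dot products in this section, and write $|r|_1=\sum_x|r_x|$. Put
$$\kappa=1/50,\qquad\delta=2\gamma/\kappa^2,\qquad G(f)=\Psi(\kappa f)/\kappa^2.$$
We take $c_0$ small enough that $\delta\le1/64$.

For $T\subseteq S$ and $f\in\mathbb R^T$, let $G_T(f)$ be the least value of $G$ on an extension of $f$. By symmetry, $G$ is constant along its directions of recession. So the minimum is attained, and $G_T$ is closed and convex [Roc70, Theorem 9.2]. For $r$ supported on $S$, define
$$\sigma(r)=\sup\{r\cdot f:\ G(f)\le\delta\}.$$
By symmetry $\sigma$ is a seminorm, with the value $\infty$ allowed.

The next lemma says that every small subgradient is the residual of some pair $(P,R)$, so attribution constrains it.

**Lemma 4.2.** Let $f\in\mathbb R^T$ and $r\in\partial G_T(f)$, with $\|f\|_\infty\le2$ and $|r|_1\le1$. Then $\sum_xr_x=0$, and
$$|r\cdot(cf)|\le\delta\ \ (C\in\mathcal C),\qquad0\le G_T(f)\le r\cdot f\le\delta,\qquad\sigma(r)\le2\delta.$$

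*Proof.* The free intercept gives $\sum_xr_x=0$. For the first inequality we may assume $r\neq0$. Define
$$P(x)=|r_x|/|r|_1,\qquad Q\propto e^{\kappa f}P,\qquad R=Q+\kappa r.$$
Then $R/P$ lies between $e^{-4\kappa}-\kappa$ and $e^{4\kappa}+\kappa$, so $R$ is a 2-bounded distribution.

Extend $f$ optimally to $\mathcal X$ and extend $r$ by zero. Then $R-Q=\kappa r\in\partial\Psi(\kappa f)$. After shifting $\kappa f$ by the normalizing constant, this is the optimality condition for (1). So $Q$ has $(\gamma,\gamma)$ attribution, and Lemma 3.1 gives $\kappa^2|r\cdot(cf)|\le\gamma+2\kappa\gamma\le\kappa^2\delta$.

The subgradient inequality reads $r\cdot f'\le r\cdot f+G(f')-G(f)$. The other claims follow by taking $C=\mathcal X$ above, and then $f'=0$ or $G(f')\le\delta$. ∎

*Proof of Theorem 4.1.* To *fit* $g\in[-1,1]^T$, choose $f$ minimizing $\|f-g\|_\infty+G_T(f)$. The minimum is at most 1, so $\|f\|_\infty\le2$. By optimality there is a *residual* $r\in\partial G_T(f)$ with
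$$|r|_1\le1,\qquad r\cdot(g-f)=\|g-f\|_\infty.$$
Lemma 4.2 applies to this pair. If every fit on $S$ has $f=g$, then $G_S(g)\le\delta$ for all $g$ and we are done. Otherwise some residual has $|r|_1=1$ and $\sigma(r)\le2\delta$. We derive a contradiction.

*Step 1: a minimal residual.* Let $T$ be a minimal set that supports a vector $r_0$ with $|r_0|_1=1$ and $\sigma(r_0)\le1/2$. By minimality,
$$|v|_1\le2\sigma(v)\quad\text{whenever }v\in\mathbb R^T\text{ has a zero coordinate}.\tag{3}$$
Fit $g=\mathrm{sign}(r_0)$ on $T$. The result has $G_T(f)\le\delta$, so $r_0\cdot f\le1/2$ and $f\ne g$. Its residual $r$ therefore has $|r|_1=1$, $\sum_xr_x=0$ and $\sigma(r)\le2\delta$. By (3), it has no zero coordinate.

*Step 2: functions orthogonal to $r$ can be fit.* Let $g\in[-1,1]^T$ satisfy $r\cdot g=0$. Fit it, obtaining $f_1$ with residual $r'$. Some coordinate $z$ has $|r'_z|\le|r_z|$. With $t=r'_z/r_z$, (3) gives $|r'-tr|_1\le8\delta$. Since $r'\cdot f_1\ge0$,
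$$\|g-f_1\|_\infty\le r'\cdot g=(r'-tr)\cdot g\le8\delta.$$

*Step 3: they can be fit with residual close to $r/2$.* For the same $g$, minimize
$$\sqrt\delta\,\|f-g\|_\infty+G_T(f)-\tfrac12\,r\cdot f.$$
Scaling $f$ down until $G_T\le\delta$ shows that $r\cdot f\le2\max(\delta,G_T(f))$. So the last two terms sum to at least $-\delta$. At $f_1$ the objective is at most $8\delta^{3/2}+2\delta$. Hence a minimizer $f$ exists, and $\|f-g\|_\infty\le4\sqrt\delta$.

By optimality, $r/2+v\in\partial G_T(f)$ for some $v$ with $|v|_1\le\sqrt\delta$. Lemma 4.2 gives $|r\cdot(cf)|\le2\delta+4\sqrt\delta$. Therefore
$$|r\cdot(cg)|\le9\sqrt\delta\quad\text{for all }C\in\mathcal C.\tag{4}$$

*Step 4: some group splits $r$.* Given $C$, let $p_C=\sum_{x\in C}|r_x|$ and $g=\mathrm{sign}(r)(c-p_C)$. Then $r\cdot g=0$, and (4) gives $p_C(1-p_C)\le9\sqrt\delta$.

Since $r$ sums to zero, each $|r_x|$ is at most $1/2$. So two independent draws from the distribution $(|r_x|)_x$ differ with probability at least $1/2$. By separation, $\mathbb E_C[2p_C(1-p_C)]\ge\tau/2$. Thus $\tau\le36\sqrt\delta$, which is false for small $c_0$. ∎

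**Corollary 4.3.** For every $\eta>0$ there is $\gamma>0$ such that the following holds for large $d$. A program as in Theorem 4.1 for $(\{0,1\}^d,\mathcal C_d)$ has at least $2^{(1-\eta)d}$ features. For some $P$, solving it to accuracy $10^{-3}$ takes at least $2^{(1-\eta)d}$ samples.

*Proof.* Choose $0<\tau<1/2$ with $H_2(\tau)\le\eta/2$. By the Gilbert–Varshamov bound there is a code $S$ of relative distance $\tau$ and even size at least $2^{(1-\eta/2)d}-1$. It is $\tau$-separated, so the features span $\mathbb R^S$.

Let $P$ be uniform on $S$. For balanced $g\in\{\pm1\}^S$, let $R_g\propto e^{\kappa g}P$, which has weights $1+g\tanh\kappa$. Comparing with the extension from Theorem 4.1 shows that the solution has $D(R_g\|Q)=O(\gamma)$. By Pinsker's inequality, its weights are within $O(\sqrt\gamma)$ of the truth.

There are $2^{\Omega(|S|)}$ balanced vectors that pairwise differ on at least a quarter of $S$. For small $\gamma$, their solutions are more than $0.008$ apart. Lemma 3.2 gives $n=\Omega(|S|)$. ∎

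## 5 No attribution from tuned features

Now let $P$ be uniform on $\mathcal X=\{0,1\}^d\times\mathcal Y$, where $\mathcal Y$ is any finite set. The groups are $\mathcal C_d$, and the program has to work only for this $P$.

We allow a general *link*: a continuously differentiable $\phi$ with $\phi'>0$ and $\phi(0)=1$. With $\Phi'=\phi$, the program is
$$\min_f\ \mathbb E_P[\Phi(f)]-\mathbb E_R[f]+\Psi(f).$$
The links $e^u$, $1+u$ and $2/(1+e^{-u})$ give MaxEnt, least squares and logistic regression.

Fix $L>0$ with $\phi(-L)>0$. We call $y=R/P$ *admissible* if $\mathbb E_P[y]=1$ and its values lie in $[\phi(-L),\phi(L)]$. For such $y$ the objective is strictly convex and uniformly coercive. So the solution $f$ is unique and depends continuously on $y$.

Write $\bar f$ for $f$ clipped to $[-L,L]$. The output is $w=\phi(\bar f)$, and the residual is $r=y-w$. The program has *error $\gamma$* if, for all admissible $y$,
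$$|\langle r,c\rangle|\le\gamma\quad(C\in\mathcal C_d),\qquad\langle r,\bar f\rangle\le\gamma.\tag{5}$$
For MaxEnt, suppose that $|\mathbb E_P[w]-1|\le\alpha$ and that $Q\propto wP$ has $(\alpha,\beta)$ attribution. Lemma 3.1 then gives (5) with $\gamma=O(\alpha+\beta)$.

We call the program *symmetric* if $\Psi$ is symmetric and one of the following holds:

- $\phi-1$ is odd, as for least squares and logistic regression; or
- $\Psi(f)=\infty$ whenever $\|f\|_\infty$ exceeds some constant $L'$.

Constants in this section and the next may depend on $\phi$, $L$ and $L'$.

**Theorem 5.1.** There is $\epsilon>0$ such that for every $\eta>0$ there is $\gamma>0$ with the following property. For large $d$, solving any symmetric program of error $\gamma$ to accuracy $\epsilon$ takes at least $2^{(1-\eta)d}$ samples.

### 5.1 Gates from attribution

We first show that no residual correlates with any solution, even a solution for a different target.

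**Lemma 5.2.** Consider a program of error $\gamma$. Let $r$ be the residual on $y$ and let $f'$ be the solution on $y'$. Then $\langle r,\bar f'\rangle\le O(\gamma)$. If the program is symmetric, then also $-\langle r,\bar f'\rangle\le O(\gamma)$. The solution $f$ on $y$ itself has $\langle r,\bar f\rangle\ge0$.

*Proof.* Let $o=\phi(f)-\phi(\bar f)$ be the overflow, and define $o'$ likewise. Optimality says that $\langle r-o,g-f\rangle\le\Psi(g)-\Psi(f)$ for all $g$. Pointwise, $of\ge0$ and $r(f-\bar f)\le0$. Taking $g=0$ gives
$$0\le\Psi(f)+\langle o,f\rangle\le\langle r,f\rangle\le\langle r,\bar f\rangle\le\gamma.\tag{6}$$
It follows that $\langle r,g\rangle\le\gamma+\Psi(g)+\langle o,g\rangle$ for every $g$.

Take $g=f'$, which has $\Psi(f')\le\gamma$ by (6). Pointwise $of'\le of+o'f'$, because where $of'>0$, either $|f'|\le|f|$ or $|o|\le|o'|$. Thus $\langle r,f'\rangle\le4\gamma$.

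For a symmetric program take $g=-f'$. If $\phi-1$ is odd, then $-f'$ has overflow $-o'$ and the same argument applies. Otherwise use $|of'|\le(L'/L)\,of$.

Finally, where $|f'|=L+t$ with $t>0$, we have $o'f'=\Omega(\min(t,1)(L+t))=\Omega(t)$. So $\|f'-\bar f'\|_1=O(\gamma)$ by (6). As $r$ is bounded, we may replace $f'$ by $\bar f'$. ∎

A target must have mean 1, so we reserve part of the domain to balance it. Let $A=\{x_1=\dots=x_j=1\}$. Choose the constant $j$ so that any values in $[\phi(-L),\phi(L)]$ on $A$ extend to an admissible $y$. Let $\mathcal F$ be the set of clipped solutions restricted to $A$, and let $\mu$ be the uniform distribution on $A$.

**Lemma 5.3.** Let $u=\sum_ia_if_i+\sum_Cb_Cc$, with $f_i\in\mathcal F$ and $a_i\ge0$. For a symmetric program the $a_i$ may have any sign. Let $W=1+\sum|a_i|+\sum|b_C|$. Then some $f\in\mathcal F$ has $\mathbb E_\mu[(f-\bar u)^2]=O(W\gamma)$.

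*Proof.* The admissible $y$ that equal $\phi(\bar u)$ on $A$ form a nonempty compact convex set. Map each such $y$ to the Euclidean projection of its output $w$ onto this set. By Brouwer's theorem the map has a fixed point $y$. Let $\bar f$ and $r$ be its clipped solution and residual.

Off $A$, the projection adds one constant to $w$ and truncates to $[\phi(-L),\phi(L)]$. So $r$ has a single sign off $A$. The complement of $A$ is the union of the $j$ groups $\{x_i=0\}$, and (5) gives $\|r1_{A^c}\|_1\le j\gamma$. With Lemma 5.2 and (5), this yields
$$\langle r1_A,\,u-\bar f\rangle\le O(W\gamma).$$
On $A$ we have $r=\phi(\bar u)-\phi(\bar f)$. Hence $r(u-\bar u)\ge0$ and $r(\bar u-\bar f)=\Omega((\bar u-\bar f)^2)$ pointwise. Since $P(A)$ is a constant, the lemma follows. ∎

### 5.2 Approximately closed families

Let $\mathcal H$ be a family of sign functions on $\{0,1\}^d\times\mathcal Y$, with $+1$ read as true. Distance is the fraction of points of disagreement. We call $\mathcal H$ *$\delta$-closed* if it contains the constants and the coordinate functions, and the NAND of any two members is within $\delta$ of a member.

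**Theorem 5.4.** For every $\eta>0$ there is $\delta>0$ such that the following holds for large $d$. If $\mathcal H$ is $\delta$-closed, there are a random $h\in\mathcal H$ and disjoint sets $V$, covering at least $1/200$ of the domain, such that
$$|V|\ge2^{(1-3\eta)d}/400,\qquad H(h|_V)\ge|V|/2.$$

The idea is to give each point a score that measures how much randomness $h$ has around it. A circuit of constant size combines two random members into a third, whose score is higher than both at most points. At the other points the score may collapse, so we do not iterate this construction. We compare scores by majority vote instead, which charges a collapse no more than any other loss. An equilibrium argument then finishes the proof.

*Proof.* Errors add along a formula. So any Boolean function of a bounded number of members is within $O(\delta)$ of a member. Fix a total order on the domain.

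*Labellings.* A labelling consists of a random $h\in\mathcal H$, a partial assignment of strings $t\in\{1,2\}^*$ to points, and a set $J_t\subseteq[d]$ for each string used. If $x$ has label $t$, its *block* consists of the points with label $t$ that differ from $x$ only in the coordinates $J_t$. We require:

(a) $|t|\le\eta|J_t|$ for each string used;

(b) for each labelled $x$, the entropy of $h(x)$ given $h$ on the earlier points of its block is at least $1/2$.

The *score* $s(x)$ is $|J_t|$, or $-1$ if $x$ is unlabelled. Call $x$ *deep* if $s(x)\ge(1-\eta)d$. Leaving every point unlabelled gives a valid labelling. Suppose, for a contradiction, that deep points have measure at most $1/100$ in every labelling.

*Combining two labellings.* Take two labellings, with functions $h_1,h_2$ and scores $s_1,s_2$. We build a third whose score exceeds $\max(s_1,s_2)$ on at least $96/100$ of the domain.

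For a point $x$ labelled in either one, let $b\in\{1,2\}$ be the labelling with the larger score, with ties going to 1. Let $t$ be its label there and $J$ the corresponding set.

Draw $k$ coordinates independently and uniformly, and let $I$ be the resulting set. If $x$ is deep in neither labelling, then $|I\setminus J|\ge1/\eta$ with probability at least $0.99$, for a suitable $k=k(\eta)$ and large $d$. So we can fix $I$ such that this inequality fails on measure at most $3/100$.

Where the inequality holds, give $x$ the label $bt$ with the set $J\cup I$. This preserves (a). Where it fails, leave $x$ unlabelled. Points that were unlabelled in both receive the empty string and the empty set. Every labelled point now has score above $\max(s_1,s_2)$.

Let $h_0=\xi h_1h_2$, where $\xi$ is a uniform sign and the three factors are independent. For each $z\in\{0,1\}^I$, let $g_z$ be a product of 25 copies of $h_0$, with all copies independent. Define $g(x)=g_{x_I}(x)$. We claim that for every labelled $x$,
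$$H\big(g(x)\mid g\text{ on the earlier points of its new block}\big)\ge1-(3/4)^{25}.\tag{7}$$

For the empty label, the block is $\{x\}$ and $g(x)$ is uniform. For the label $bt$, consider the 25 copies of $h_b$ inside $g_{x_I}$. Condition on their values at the earlier points of the old block of $x$, and on all the other random variables. This determines $g$ at each earlier point $x'$ of the new block. Indeed, either $x'_I\ne x_I$, or $x'$ lies in the old block of $x$.

Under this conditioning, $g(x)$ is a known sign times a product of 25 independent signs. Their conditional means $\beta_1,\dots,\beta_{25}$ are themselves independent. We use the inequalities
$$1-\beta^2\le H_2\big(\tfrac{1+\beta}2\big)\le\sqrt{1-\beta^2}.$$
The upper bound, (b) and Jensen's inequality give $\mathbb E[\beta_i^2]\le3/4$. The lower bound, applied to $\prod_i\beta_i$, gives (7).

Now $g$ is a Boolean function of $O_\eta(1)$ members of $\mathcal H$. Let $h$ be a nearest member, so that the distance is $O_\eta(\delta)$. Define the *deficit* of a labelled point to be 1 minus the conditional entropy in (b), computed for $h$ and the new blocks. Apply the chain rule, (2) and (7) to each block and sum. The deficits have average at most
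$$(3/4)^{25}+H_2(O_\eta(\delta))\le1/200$$
over the domain, for small $\delta$.

Remove the labels of the points with deficit above $1/2$. They have measure at most $1/100$. Shrinking a block only increases the conditional entropies of its remaining points, so (b) holds. This completes the third labelling.

*The vote.* Only finitely many score functions occur. On them, consider the zero-sum game with payoff
$$M(s,s')=\Pr_x[s(x)>s'(x)]-\Pr_x[s(x)<s'(x)].$$
The payoff is antisymmetric. So there is a distribution $\pi$ with $\mathbb E_{s'\sim\pi}M(s,s')\le0$ for every score function $s$.

Draw $s_1,s_2,s'$ independently from $\pi$. Let $s$ come from combining labellings with scores $s_1$ and $s_2$. At each point, $\max(s_1,s_2)\ge s'$ with probability at least $2/3$. Hence
$$\Pr[s(x)>s'(x)]\ge2/3-4/100>1/2,$$
so $\mathbb E\,M(s,s')>0$. This is a contradiction. Some labelling therefore has deep points of measure more than $1/100$.

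*The size of the blocks.* Fix that labelling. The subcubes with free coordinates $J_t$ partition the domain, and each contains at most one block with label $t$. So the blocks with label $t$ and fewer than $4^{-|t|}2^{|J_t|}/400$ points have total measure at most $4^{-|t|}/400$. The sum over all strings is $1/200$.

The remaining deep blocks cover at least $1/200$ of the domain. By (a), each has at least $2^{(1-3\eta)d}/400$ points. By (b) and the chain rule, each has entropy at least half its size. ∎

### 5.3 Proof of the lower bound

*Proof of Theorem 5.1.* Put $\delta=\gamma^{1/3}$. Let $\mathcal H$ be the set of sign functions $h$ on $A$ such that $\mathbb E_\mu|f-Lh|\le K\delta$ for some $f\in\mathcal F$, where $K$ is a large constant. By Lemma 5.3, it contains the constants and the $d-j$ free coordinates.

Let $h_1,h_2\in\mathcal H$ have witnesses $f_1,f_2$, and put $v=L-f_1-f_2$. By averaging, some $\theta\in[-L/2,L/2]$ has $\mu(|v-\theta|\le L\delta)\le2\delta$. Let $h=\mathrm{sign}(v-\theta)$. By Markov's inequality, $h$ is within $O(K\delta)$ of $\mathrm{NAND}(h_1,h_2)$.

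Apply Lemma 5.3 to $u=(v-\theta)/\delta$. We have $\bar u=Lh$ outside a set of measure $2\delta$, so we obtain $f\in\mathcal F$ with
$$\mathbb E_\mu|f-Lh|=O\big(\delta+\sqrt{\gamma/\delta}\big)=O(\delta).$$
This constant does not depend on $K$. Hence $h\in\mathcal H$ for large $K$, and $\mathcal H$ is $O(\delta)$-closed.

Suppose the program is solvable from $n$ samples. By Lemma 3.2, its outputs have a $2\epsilon$-net of size $M\le2\phi(L)^n$. Every $h\in\mathcal H$ is within $O(\epsilon+\delta)$ of $\mathrm{sign}(w-1)$ on $A$, for some $w$ in the net. Theorem 5.4 and Lemma 3.3 give
$$\log_2M\ge\frac{2^{(1-3\eta)(d-j)}}{400}\Big(\frac1{400}-H_2\big(O(\epsilon+\delta)\big)\Big).$$
Take $\epsilon$ and $\gamma$ small, and run the argument with $\eta/4$ in place of $\eta$. ∎

In supervised learning, $x$ carries a label $\ell\in\{0,1\}$. A predictor $p$ is *$\gamma$-calibrated* if $\mathbb E\,|\mathbb E[\ell-p\mid p]|\le\gamma$. It is *$\gamma$-multiaccurate* if $|\mathbb E[c(\ell-p)]|\le\gamma$ for all groups. Multicalibration [HKRR18] implies both.

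**Corollary 5.5.** Let $x$ be uniform on $\{0,1\}^d$. Consider least squares with $p=(1+f)/2$, or logistic regression with $p=1/(1+e^{-f})$, under any symmetric regularizer. For every $\eta>0$ there is $\gamma>0$ such that the following holds for large $d$. If the minimizer is $\gamma$-calibrated and $\gamma$-multiaccurate for every distribution of the labels, then approximating it to a fixed constant accuracy takes $2^{(1-\eta)d}$ labelled examples.

*Proof.* Take $L=1/2$ and labels with $\mathbb E[\ell\mid x]=y(x)/2$ for admissible $y$. The two losses are then the programs above, with $p=\phi(f)/2$.

Since $\mathbb E[y\mid p]$ lies in $[\phi(-L),\phi(L)]$, calibration gives $\|\phi(f)-\phi(\bar f)\|_1\le2\gamma$. Also $\bar f$ is a bounded function of $p$. So (5) holds with error $O(\gamma)$. Lemma 3.2 applies with $B=2$, by comparison with uniformly random labels. ∎

## 6 Attribution from asymmetric programs

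Without symmetry, Lemma 5.3 supplies only monotone gates. This changes the answer.

**Theorem 6.1.**

1. In the setting of Section 5, solving any program of error $\gamma$ to a small constant accuracy takes $\exp(\Omega(\min(d,1/\gamma)))$ samples, once $d$ and $1/\gamma$ are large.
2. Let $P_0$ be a distribution on $\mathcal X_0$, and let $\mathcal C$ be a family on $\mathcal X_0$ of VC dimension $v\ge1$. Let $\gamma\le1$ and $m=\lceil\gamma^{-2}\rceil$, and let $P$ be the product of $P_0$ and the uniform distribution on $[m]$. Some program (1) gives $(O(\gamma),O(\gamma))$ attribution for every $e^L$-bounded $R$, with $|f|\le L$ and $|\mathbb E_P[w]-1|=O(\gamma)$. It is solvable to accuracy $\gamma$ from $v\exp(O(1/\gamma))$ samples.

The coordinate in $[m]$ can be a random tag attached to each individual. For $\mathcal C_d$ we have $v=O(\log d)$, and part 1 applies with $\mathcal Y=[m]$.

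*Proof of part 1.* Say that $f$ *represents* the sign function $h$ at $x$ if $h(x)f(x)\ge L/2$. Given pairs $(h_0,f_0)$ and $(h_1,f_1)$ and a free coordinate $i$, let $h(x)=h_{x_i}(x)$.

Apply Lemma 5.3 to $2f_0-3Lx_i$ and to $2f_1-3L(1-x_i)$. Outside a set of measure $O(\gamma)$, the results $f_0',f_1'$ are within $L/4$ of the clipped targets. At such a point, if $f_{x_i}$ represents $h_{x_i}$, then $2(f_0'+f_1'+L)$ clips to $Lh$. A third application gives $f\in\mathcal F$ that represents $h$ at these points, outside a further set of measure $O(\gamma)$.

Start from a random constant, which Lemma 5.3 represents outside measure $O(\gamma)$. At each step use a new coordinate and two independent copies of the current pair. The copies are used on complementary halves of $A$, so the expected measure of failure grows by only $O(\gamma)$.

After $k=\Omega(\min(d,1/\gamma))$ steps, a uniformly random function of $k$ coordinates is represented outside expected measure $1/100$. Apply Lemmas 3.2 and 3.3 as before, with the subcubes on these coordinates as the sets $V$. This gives $n=\Omega(2^k)$. ∎

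*Proof of part 2.* For $C\in\mathcal C$ and $\psi(u)\in\{1,-1,u,-u\}$, define a map on functions by
$$Tg=\overline{g+\gamma\,c\,\psi(g)}.$$
Each such map preserves the pointwise order. Let $\mathcal G_0$ be the constant functions on $\mathcal X_0$ with values in $[-L,L]$. Let $\mathcal G_{i+1}$ be the convex hull of $\mathcal G_i$ and all its images. Define
$$\mathcal K=\{(f_1,\dots,f_m):\ f_i\in\mathcal G_i,\ \ f_1\le\dots\le f_m\}.$$
Let $\Psi$ be 0 on this compact convex set and $\infty$ elsewhere.

*Attribution.* Let $f$ be the solution and $r=w^*-e^f$. Put $f_0=-L$ and $f'_i=Tf_{i-1}$. Then $f'\in\mathcal K$, so $\langle r,f'-f\rangle\le0$. By monotonicity the differences telescope:
$$\|Tf-f'\|_1=\frac1m\sum_{i=1}^m\mathbb E_{P_0}[Tf_i-Tf_{i-1}]\le\frac{2L}m.$$
Thus $\langle r,Tf-f\rangle\le O(\gamma^2)$.

Where $T$ clips at the top, $f\ge L-O(\gamma)$, so $r\le O(\gamma)$. Where it clips at the bottom, $r\ge-O(\gamma)$. The amount clipped is $O(\gamma)$. Hence $r\gamma c\psi(f)\le r(Tf-f)+O(\gamma^2)$ pointwise. It follows that $|\langle r,c\rangle|$ and $|\langle r,cf\rangle|$ are $O(\gamma)$, and Lemma 3.1 gives attribution.

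*Samples.* Let $\rho(\mathcal G)$ be the maximum, over sequences of at most $n$ points $z_i$, of $\mathbb E\sup_{g\in\mathcal G}\sum_i\xi_ig(z_i)$, where the $\xi_i$ are independent uniform signs. This quantity is subadditive under sums of classes and unchanged by convex hulls. Composition with a 1-Lipschitz function does not increase it, and $\rho(\mathcal C)=O(\sqrt{vn})$ [LT91].

For $|g|\le L$ we have $cg=(g+2Lc-L)_+-Lc$. So the class of products $cg$ with $g\in\mathcal G_i$ has $\rho$ at most $\rho(\mathcal G_i)+O(\sqrt{vn})$. Summing over the four choices of $\psi$ gives
$$\rho(\mathcal G_{i+1})\le(1+2\gamma)\rho(\mathcal G_i)+O(\gamma\sqrt{vn}).$$
Therefore $\rho(\mathcal K)\le m\rho(\mathcal G_m)\le e^{O(1/\gamma)}\sqrt{vn}$.

By symmetrization, replacing $R$ by the empirical distribution changes the objective, uniformly on $\mathcal K$, by an amount $\zeta$ with $\mathbb E[\zeta]\le e^{O(1/\gamma)}\sqrt{v/n}$. The objective is strongly convex in $L^2(P)$ on $\mathcal K$, so the solution moves by $O(\sqrt\zeta)$. Markov's inequality completes the proof. ∎

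## 7 Related work and discussion

The closest earlier results are counterexamples for particular models. Besides those for MaxEnt [GRSW22, GNR+22], single-index models over the groups can fail calibrated multiaccuracy on two bits [GHK+23], and logistic regression need not be calibrated [BGHN23]. These examples disappear when the model is enlarged. Our bounds hold for all choices of features.

Błasiok et al. [BGH+24] ask whether loss minimization over some larger class yields multicalibration. They show that it does for neural networks of most sizes, and for every distribution if size is penalized. That penalty is not convex. Corollary 5.5 shows that no symmetric convex penalty can replace it at a comparable cost. Recent algorithms [HLP+26, GL26] repeatedly feed the predictor back in as a feature, so they are not single convex programs. The lower bounds of [CLNR26] apply to all algorithms and are polynomial in the error. The linear conditions of Lemma 3.1 are an analogue of degree-two multicalibration [GKSZ22]. In classification, Long and Servedio [LS10] proved a separation of a similar kind, showing that label noise defeats all convex potential boosters.

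Several ingredients are classical. Bahadur [Bah55] characterized the projections that are conditional expectations, an exact precursor of our comparison with histograms. The set $\mathcal K$ draws on the calibration of isotonic regression [Bru65]. Families closed under gates up to an error appear in Razborov's method of approximations [Raz89]. Multiplying independent weakly random signs follows [SV86]. The distribution $\pi$ in Theorem 5.4 is a maximal lottery from voting theory [Fis84].

Our lower bounds have two limits. First, as in [GNR+22], the guarantee is required of the solution computed from the true distributions, and we count the samples needed to approximate that solution. We do not address a method whose sampling error is large and happens to cancel its bias. Second, we do not settle attribution for MaxEnt programs that are tuned to $P$ and whose weights are unbounded or unclipped. It would also be interesting to extend Theorem 5.4 from independent attributes to arbitrary families of groups.

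## References

- [Bah55] R. R. Bahadur. Measurable subspaces and subalgebras. *Proc. AMS*, 1955.
- [BGH+24] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS 2024.
- [BGHN23] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS 2023.
- [Bru65] H. D. Brunk. Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.*, 1965.
- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [DDL97] S. Della Pietra, V. Della Pietra, J. Lafferty. Inducing features of random fields. *IEEE TPAMI*, 1997.
- [DPS07] M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- [Fis84] P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.
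- [GHK+23] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GKSZ22] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.
- [GL26] I. Globus-Harris, I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891.
- [GNR+22] P. Gopalan, N. Narodytska, O. Reingold, V. Sharan, U. Wieder. KL divergence estimation with multi-group attribution. arXiv:2202.13576.
- [GRSW22] P. Gopalan, O. Reingold, V. Sharan, U. Wieder. Multicalibrated partitions for importance weights. ALT 2022.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
- [HLP+26] D. Haimovich, F. Linder, L. Perini, N. Tax, M. Vojnovic. On the convergence of multicalibration gradient boosting. arXiv:2602.06773.
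- [LS10] P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [NWJ10] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- [Raz89] A. Razborov. On the method of approximations. STOC 1989.
- [Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- [SSK12] M. Sugiyama, T. Suzuki, T. Kanamori. *Density Ratio Estimation in Machine Learning*. Cambridge, 2012.
- [SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 1986.

## Appendix A. Soundness and improvement from a convex program

The inequality $\Delta_C\ge0$ implies that both $D(Q|_C\|P|_C)$ and $D(R|_C\|Q|_C)$ are at most $D(R|_C\|P|_C)$. These are the soundness and improvement properties of [GNR+22]. A symmetric program achieves them cheaply.

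Let $\mathcal C$ be closed under complement. As in [DDL97], use as features all products $u$ of $|u|\ge0$ group indicators. For $\theta=\alpha/4\le1/4$, define
$$\Psi(f)=\min\Big\{\theta\sum_u|\lambda_u|(1+\theta)^{|u|}:\ f=\sum_u\lambda_uu\Big\}.$$

**Theorem A.1.** Let $P$ be known and let $R$ be $e^L$-bounded. Solve (1) with the empirical distribution $\hat R$ of $O(\alpha^{-5}\log|\mathcal C|)$ samples, and let $Q\propto e^fP$. With probability at least $0.9$, every group has $|Q(C)-R(C)|\le\alpha$, and every group with $R(C)\ge\alpha$ has $R(C)\Delta_C\ge-O(\alpha(L+1))$.

*Proof.* By Hoeffding's inequality, $|\mathbb E_{\hat R}[u]-\mathbb E_R[u]|\le\theta^2(1+\theta)^{|u|}$ for all $u$, except with probability at most
$$\sum_{k\ge0}2|\mathcal C|^ke^{-2n\theta^4(1+2k\theta)}\le0.1.$$
On this event, $|\mathbb E_{\hat R}[g]-\mathbb E_R[g]|\le\theta\Psi(g)$ for every $g$.

We use the pointwise inequality $w^*f\le w^*\log w^*-w^*+w$. Comparing $f$ with 0 in (1) gives $(1-\theta)\Psi(f)\le D(R\|P)\le L$. So $\Psi(f)\le2L$.

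Let $\Lambda(g)=\mathbb E_{\hat R}[g]-\mathbb E_P[wg]$. Since $\Psi$ is a norm on the span of the features, optimality gives $|\Lambda(g)|\le\Psi(g)$ and $\Lambda(f)=\Psi(f)$. Multiplying by a group indicator increases $\Psi$ by a factor of at most $1+\theta$. Hence
$$\Lambda(cf)=\Lambda(f)-\Lambda((1-c)f)\ge-\theta\Psi(f).$$
With $r=w^*-w$, we get $\langle r,cf\rangle\ge-6\theta L$ and $|\langle r,c\rangle|\le2\theta$. After normalization, $|Q(C)-R(C)|\le4\theta$.

Now let $R(C)\ge4\theta$. Put $W=\mathbb E_P[cw]\ge R(C)/2$ and $a=\mathbb E_{Q|_C}[f]$. Then $R(C)\Delta_C=\langle r,cf\rangle-a\langle r,c\rangle$, so it remains to bound $a$. From below, $a\ge\log(W/P(C))\ge-L-\log2$. From above,
$$Wa\le\mathbb E_R[cf]+6\theta L\le R(C)L+2\theta+6\theta L,$$
which gives $a\le5L+1$. ∎
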